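\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\X}{{\mathscr X}}
\newcommand{\one}{{\boldsymbol 1}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title[Beyond maximum entropy]{Beyond maximum entropy: how long must the degrees of a dense dynamic random graph be observed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that only the degrees and the persisting degrees of a dynamic graph on $N$ vertices are observed, during $T$ time steps. The edges are independent stationary Markov chains with transition probabilities bounded away from zero. Such data can be summarized by a maximum-entropy model with two parameters per vertex. We determine how long one must observe, as $N\to\infty$, to learn more than that model can express. In the minimax sense, the matrix of edge turnover rates can be estimated consistently in normalized operator norm if and only if $T/N\to\infty$, and the individual edge parameters in mean square if and only if $T/N^2\to\infty$. For two hidden communities of equal size with known edge laws we find an explicit constant $S$ with the following properties. If $T/N\to\tau>1/S$, a spectral estimator correlates with the communities. If $\tau<1/S$, and the spectral density of an edge between communities is at most $2+\sqrt3$ times that of an edge within one, then no estimator does, and the maximum-entropy reconstruction is asymptotically Bayes optimal. The condition on the spectral densities cannot simply be dropped.

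\medskip\noindent
{\sc Keywords.} Dynamic random graphs $\circ$ network reconstruction $\circ$ entropy $\circ$ phase transition
\end{abstract}

\maketitle

\section{Introduction}

In many evolving networks the edges are never seen. For reasons of cost or confidentiality, one records only a few numbers per vertex and per period. A standard response is to fit the maximum-entropy model that reproduces these numbers on average. Garlaschelli, Mandjes, Pijpers and Wang \cite{GMPW} study the case in which, for $N$ vertices and $T$ time steps, one observes the {\it degree} and the {\it persisting degree}, that is, the number of neighbors retained from one step to the next. They establish asymptotic normality of the fitted parameters for fixed $N$ and $T\to\infty$, assuming that the maximum-entropy model is correct.

That model has two parameters per vertex, whereas a graph with independent Markovian edges has two per pair of vertices. The argument for discarding the others is that the data say nothing about them. This is plausible for a short series but false for a long one, because two vertices share an edge and their degrees are therefore weakly correlated.

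The aim of this paper is to locate the point at which the argument breaks down. We assume that the edges are independent stationary Markov chains with transition probabilities bounded away from zero, so that the graph is dense and mixes quickly. Our findings are as follows.

\begin{itemize}
\item[$\circ$] If the edge parameters are otherwise unrestricted, there are two time scales (Theorem~\ref{T1}). The matrix of turnover rates can be estimated consistently in normalized operator norm exactly when $T\gg N$. The parameters of the individual edges can be estimated consistently exactly when $T\gg N^2$. Both statements are minimax, and sample covariances suffice.
\item[$\circ$] For two equal communities with known edge laws, all vertices have identically distributed data, so that the maximum-entropy model is homogeneous. We identify a constant $S$ such that a spectral method partially recovers the communities once $T/N$ exceeds $1/S$. Under the one-sided condition \eqref{cond} on the edge laws, {\it no} method does so below $1/S$ (Theorem~\ref{T2}). The maximum-entropy reconstruction is then asymptotically optimal up to time $N/S$, and not beyond.
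\end{itemize}

Our work connects two lines of research.

\begin{itemize}
\item[(a)] The first concerns maximum-entropy ensembles \cite{SG}, extended to graph trajectories in \cite{CTG,GMPW}. For a single dense graph, the probability of a degree sequence was evaluated by Fourier inversion in \cite{McW,BH,IM}. Its connection with the covariance matrix of the constraints is the subject of \cite{GHR}. Our Lemma~\ref{Lcentral} adapts this method to edges that carry a trajectory of length $O(\log N)$.

\item[(b)] The second concerns inference from aggregates. The use of covariances to identify hidden rates goes back at least to Vardi \cite{Var}. For dynamic graphs, \cite{MW,BMM} estimate a fixed number of parameters. Communities have been recovered from observed Markovian edges \cite{ADL}, and from signals transmitted over unobserved edges \cite{SSW,MAC}. Closest to our work is that of Tseng \cite{Tse}, who considers one static graph with edge probabilities $\frac12\pm\kappa$, for small $\kappa$, in which each vertex reports its number of contacts in each of many groups. He notes that cumulants of degrees identify edge probabilities, and finds a consistency criterion and the limiting risk. For balanced groups his signal lies in third moments, and his data split into independent blocks. Our data form one hidden Markov process, which admits no such splitting.

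\noindent For independent Gaussian samples with a spiked covariance matrix, the spectral transition is due to Baik, Ben Arous and P\'ech\'e \cite{BBP}, and weighted variants appear in \cite{MM,HYFB}. Perry, Wein, Bandeira and Moitra \cite{PWBM} showed that for a $\pm1$ signal this transition is the detection threshold for positive spikes, but not always for negative ones. Our \S\ref{SSoverlap} borrows their idea of conditioning on typical values of quadratic statistics.
\end{itemize}

The main difficulty lies in the impossibility results. Each time step carries only $O(1)$ information about the communities. The non-Gaussian features of the degrees contribute to the entropy at the same order, so a central limit theorem is not enough. We compute the entropy of a window of length $O(\log N)$ up to an additive $o(1)$, and find that its non-Gaussian part depends only on the laws of the individual vertices. A forgetting argument then extends the resulting information bound to series of any length.

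The remainder is structured as follows. Section~\ref{S2} sets up the model. Section~\ref{S3} defines the estimators, states both theorems, and proves their positive parts. Section~\ref{S4} contains the entropy computation, from which Section~\ref{S5} derives the impossibility results. Section~\ref{S6} evaluates the threshold in two examples.

\section{Framework and preliminaries}\label{S2}

Throughout, $N$ is even and limits refer to $N\to\infty$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the Euclidean, operator and Frobenius norms, and $\|u\|_\circ$ for the distance from $u\in{\mathbb R}^d$ to $2\pi{\mathbb Z}^d$. The constants $c,C>0$ may change from line to line and never depend on $N$ or $T$. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $\KL$.

\subsection{Dynamic random graph}
Let $A_{ij}(t)=A_{ji}(t)\in\{0,1\}$ indicate whether the edge $ij$ belongs to the graph $G_t$. The processes $A_{ij}$, $i<j$, are independent stationary Markov chains. As in \cite{GMPW} we put
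\[p_{ij}:=\E A_{ij}(t),\qquad q_{ij}:=\E[A_{ij}(t)A_{ij}(t+1)].\]
We call $r_{ij}:=p_{ij}-q_{ij}$ the {\it turnover rate}, and set $r_{ii}:=0$. Fix $\delta\in(0,\frac12)$. We assume that each $(p_{ij},q_{ij})$ lies in the set $\Theta$ of pairs for which all four transition probabilities are at least $\delta$. In particular $\delta\le p_{ij}\le1-\delta$ and $r_{ij}\ge\delta^2$. The array of all parameters is denoted by $\theta$.

\subsection{Observation process}
For each vertex $i$ we observe
\[k_i(t):=\sum_{j\ne i}A_{ij}(t)\quad(1\le t\le T),\qquad h_i(t):=\sum_{j\ne i}A_{ij}(t)A_{ij}(t+1)\quad(1\le t<T).\]
Let $D:=2T-1$, and define $Y_{ij}\in\{0,1\}^D$ by $Y_{ij}(2t-1):=A_{ij}(t)$ and $Y_{ij}(2t):=A_{ij}(t)A_{ij}(t+1)$. The data form the $N\times D$ array $\X=\X_T$ with rows $X_i=\sum_{j\ne i}Y_{ij}$, which we also regard as a vector in ${\mathbb R}^{ND}$. With $\Gamma_{ij}:=\Cov Y_{ij}$, its covariance matrix $\Sigma$ has the blocks
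\begin{equation}\label{blocks}
\Sigma_{ij}=\Gamma_{ij}\quad(i\ne j),\qquad \Sigma_{ii}=\sum_{j\ne i}\Gamma_{ij}.
\end{equation}

\subsection{Underlying Markovian dynamics}
We also need chains that are neither stationary nor homogeneous.

\begin{lemma}\label{Lchain}
Let $A(1),\dots,A(T)$, $T\ge2$, be a possibly inhomogeneous two-state chain with transition probabilities at least $\delta$, and define $Y$ as above.
\begin{itemize}
\item[(i)] For fixed $n$ and $a_1\le\dots\le a_n$, the joint cumulant of $Y(a_1),\dots,Y(a_n)$ has modulus at most $Ce^{-c(a_n-a_1)}$. Changing the initial law changes it by at most $Ce^{-ca_n}$.
\item[(ii)] If both initial probabilities are at least $\delta$, then $|\E e^{{\rm i}\langle u,Y\rangle}|\le e^{-c\|u\|_\circ^2}$ and $c\preceq\Cov Y\preceq C$.
\item[(iii)] Every convex $1$-Lipschitz function $\phi$ of the states of any number of independent such chains satisfies $\PP(|\phi-\E\phi|>x)\le2e^{-cx^2}$. Moreover, $\E e^{\langle u,Y-\E Y\rangle}\le e^{C|u|^2}$.
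\end{itemize}
\end{lemma}

\begin{proof}
(i) Each step contracts total variation by a factor $1-2\delta$. Split the indices at their largest gap. The joint law of the two groups is within $Ce^{-c(a_n-a_1)}$ of the product law, under which the cumulant vanishes. A change of the initial law alters the cumulant by at most $Ce^{-ca_1}$. The geometric mean of these two bounds gives the second claim.

(ii) Fix a residue class modulo $3$, and condition on all states other than the pairs $(A(t),A(t+1))$ with $t$ in this class. These pairs are then independent, and each takes all four values with probability at least $\delta^3$. With $u_0=u_{2T}=0$, the four contributions of a pair to $\langle u,Y\rangle$ are $0$, $\phi$, $\phi'$ and $\phi+\phi'+u_{2t}$, where
\[\phi=u_{2t-1}+A(t-1)u_{2t-2},\qquad \phi'=u_{2t+1}+A(t+2)u_{2t+2}.\]
The pair thus contributes a factor of modulus at most $e^{-cx_t}$, where
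\begin{align*}
x_t&:=\|u_{2t}\|_\circ^2+\tfrac14\|\phi\|_\circ^2+\tfrac14\|\phi'\|_\circ^2\\
&\ge\|u_{2t}\|_\circ^2+\tfrac18\big(\|u_{2t-1}\|_\circ^2+\|u_{2t+1}\|_\circ^2\big)-\tfrac14\big(\|u_{2t-2}\|_\circ^2+\|u_{2t+2}\|_\circ^2\big).
\end{align*}
The lower bound is deterministic, and its sum over all $t<T$ is at least $\frac18\|u\|_\circ^2$. Now take the geometric mean over the three classes. Letting $u\to0$ gives $\Cov Y\succeq c$, and (i) gives $\Cov Y\preceq C$.

(iii) Concatenate the chains. The first claim is then Samson's inequality for contracting Markov chains with values in $[0,1]$ \cite[Corollary 4]{Sam}. The second follows because $A(t)A(t+1)=(A(t)+A(t+1)-1)_+$, which makes $\langle u,Y\rangle$ a difference of two convex $C|u|$-Lipschitz functions.
\end{proof}

\subsection{Two communities}\label{SScomm}
Let $\sigma$ be uniform on the vectors in $\{\pm1\}^N$ with zero sum, and let $v:=\sigma/\sqrt N$. Given $\sigma$, the edge $ij$ has parameters $(p_+,q_+)\in\Theta$ if $\sigma_i=\sigma_j$, and $(p_-,q_-)\in\Theta$ otherwise. These four numbers are fixed and known. All rows $X_i$ have the same law, whatever $\sigma$ is. The maximum-entropy model with the correct expected degrees and persisting degrees therefore assigns to every pair the same parameters, namely
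\begin{equation}\label{ME}
\tfrac12(p_++p_-,\;q_++q_-)+O(1/N).
\end{equation}

Let $f_\pm(\omega)$ be the $2\times2$ spectral density matrices of the process $(A(t),A(t)A(t+1))$ for the two edge types. Define
\begin{equation}\label{defS}
\Psi(\omega):=\big(f_+(\omega)+f_-(\omega)\big)^{-1}\big(f_+(\omega)-f_-(\omega)\big),\qquad S:=\frac1{2\pi}\int_{-\pi}^{\pi}\tr\big(\Psi(\omega)^2\big)\,{\rm d}\omega.
\end{equation}

Let $\Gamma_\pm$ be the two values of $\Gamma_{ij}$. Put $\bar\Gamma:=\frac12(\Gamma_++\Gamma_-)$, $\tilde\Gamma:=\frac12(\Gamma_+-\Gamma_-)$ and $\Gamma_0:=\bar\Gamma-2\Gamma_+/N$. By \eqref{blocks}, given $\sigma$,
\begin{equation}\label{spike}
\Sigma/N={\rm Id}\otimes\Gamma_0+N^{-1}\one\one^\top\otimes\bar\Gamma+vv^\top\otimes\tilde\Gamma.
\end{equation}
For large $N$ we have $\Gamma_0\pm\tilde\Gamma\succeq c$. We can thus choose a matrix $R$ of bounded norm such that $R^\top\Gamma_0R={\rm Id}$ and $R^\top\tilde\Gamma R=\diag(\mu_1,\dots,\mu_D)$, with $|\mu_a|\le1-c$. For $u\perp\one$, let
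\[U(u):=N^{-1/2}R^\top\sum_iu_iX_i\in{\mathbb R}^D.\]
Given $\sigma$, these vectors are centered, and
\begin{equation}\label{covU}
\Cov(U(u),U(u'))=\langle u,u'\rangle\,{\rm Id}+\langle u,v\rangle\langle u',v\rangle\diag(\mu_a).
\end{equation}
Finally, for every continuous function $\phi$ on $(-1,1)$, as $N,T\to\infty$,
\begin{equation}\label{szego}
\frac1T\sum_a\phi(\mu_a)\to\frac1{2\pi}\int_{-\pi}^\pi\tr\phi(\Psi(\omega))\,{\rm d}\omega.
\end{equation}
This is Szeg\H{o}'s theorem. Indeed, after one coordinate is appended, $\Gamma_\pm$ differ by $O(1)$ in Frobenius norm from the block circulants with symbols $f_\pm$. This gives \eqref{szego} for polynomials, and hence in general.

\section{Estimators, and their properties}\label{S3}

\subsection{Estimators}
For $i\ne j$, only the edge $ij$ contributes to covariances between $X_i$ and $X_j$. With $\nabla k_i(t):=k_i(t+1)-k_i(t)$, this gives
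\[\E[\nabla k_i(t)\nabla k_j(t)]=2r_{ij},\qquad \Cov\big(k_i(t),k_j(t)-h_j(t)\big)=(1-p_{ij})\,r_{ij}.\]
Let $\hat c_{ij}$ be the sample covariance of $k_i(t)$ and $k_j(t)-h_j(t)$ over $t<T$. The corresponding moment estimators are $\hat r_{ii}:=0$ and
\begin{equation}\label{est}
\hat r_{ij}:=\frac{\sum_{t<T}\nabla k_i(t)\nabla k_j(t)}{2(T-1)},\qquad \hat p_{ij}:=1-\frac{\hat c_{ij}}{\max\{\hat r_{ij},\delta^2\}},\qquad\hat q_{ij}:=\hat p_{ij}-\hat r_{ij}.
\end{equation}
For two communities, put $s_N:=N^{-1}\sum_a\mu_a^2$. When $s_N>1$, define the symmetric operator $J$ on $\one^\perp$ by
\begin{equation}\label{defJ}
\langle u,Ju\rangle:=\frac1N\sum_aw_a\,U_a(u)^2,\qquad w_a:=\frac{\mu_a}{s_N+\mu_a},
\end{equation}
and let $\hat v$ be a unit eigenvector for its largest eigenvalue.

\subsection{Main results}
Define the minimax risks, over all estimators based on $\X_T$ and all $\theta$ with entries in $\Theta$, by
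\[{\mathsf R}_{\rm op}:=\inf\sup\frac{\E\|\hat r-r\|^2}{N^2},\qquad {\mathsf R}_{\rm ent}:=\inf\sup\frac1{N^2}\sum_{i\ne j}\E\big[(\hat p_{ij}-p_{ij})^2+(\hat q_{ij}-q_{ij})^2\big].\]
The first controls the total turnover between all pairs of vertex sets simultaneously. The second concerns individual edges.

\begin{theorem}\label{T1}
There are $c,C>0$, depending only on $\delta$, such that the following holds.
\begin{itemize}
\item[(i)] ${\mathsf R}_{\rm op}\le CN/T$. If $T/N\to\tau\in[0,\infty)$, then $\liminf{\mathsf R}_{\rm op}\ge c/(1+\tau)$.
\item[(ii)] ${\mathsf R}_{\rm ent}\le CN^2/T$. If $T/N^2\to\tau\in[0,\infty)$, then $\liminf{\mathsf R}_{\rm ent}\ge c/(1+\tau)$.
\end{itemize}
Hence ${\mathsf R}_{\rm op}\to0$ if and only if $T/N\to\infty$, and ${\mathsf R}_{\rm ent}\to0$ if and only if $T/N^2\to\infty$.
\end{theorem}

For two communities, let
\[{\mathsf O}_N:=\frac1{N^2}\sum_{i,j}\E\Big[\big(\E[\sigma_i\sigma_j\,|\,\X_T]\big)^2\Big].\]
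Up to $o(1)$, this is the fraction of the mean squared error of the maximum-entropy reconstruction \eqref{ME} that the Bayes estimator removes. By the Cauchy--Schwarz inequality, every unit vector $\check v$ computed from the data satisfies
\begin{equation}\label{CS}
\E\langle\check v,v\rangle^2=\E\big\langle\check v,\E[vv^\top\,|\,\X_T]\,\check v\big\rangle\le{\mathsf O}_N^{1/2}.
\end{equation}

\begin{theorem}\label{T2}
Consider the model of \S\ref{SScomm}, with $T/N\to\tau\in(0,\infty)$.
\begin{itemize}
\item[(i)] If $\tau S>1$, then $\PP(|\langle\hat v,v\rangle|\ge c)\to1$ for some $c>0$. In particular, $\liminf{\mathsf O}_N>0$.
\item[(ii)] If $\tau S<1$ and
\begin{equation}\label{cond}
f_-(\omega)\preceq(2+\sqrt3)\,f_+(\omega)\quad\text{for all }\omega,
\end{equation}
then ${\mathsf O}_N\to0$. In particular, $\E\langle\check v,v\rangle^2\to0$ for every estimator $\check v$ of unit length.
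\item[(iii)] Condition \eqref{cond} cannot be omitted: if $f_+\preceq f_-/20$, then $\liminf{\mathsf O}_N>0$ for some $\tau<1/S$.
\end{itemize}
\end{theorem}

The case in (iii) occurs, for small $\delta$, when the edges within communities are memoryless and $p_+$ is small enough. The rest of this section proves the upper bounds of Theorem~\ref{T1} and part (i) of Theorem~\ref{T2}.

\subsection{Accuracy of the moment estimators}
By Lemma~\ref{Lchain}(i), the second and fourth cumulants of the observed series are $O(N)$ and decay geometrically in the time lags. A time average of products of two centered series thus has variance at most $CN^2/T$. By Lemma~\ref{Lchain}(iii), centering at the sample means adds a term with second moment at most $CN^2/T^2$. Since $r_{ij}\ge\delta^2$, each estimator in \eqref{est} has mean squared error at most $CN^2/T$.

For the operator norm we may assume $T\ge N$, because the estimator $0$ shows that ${\mathsf R}_{\rm op}\le1$. For a unit vector $u$, let $\phi:=(\sum_t\langle u,\nabla k(t)\rangle^2)^{1/2}$. As $\sum_{i<j}(u_i+u_j)^2\le2N$, this is a convex $C\sqrt N$-Lipschitz function of the edge states, and $\E\phi^2\le CNT$. Lemma~\ref{Lchain}(iii) yields
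\[\PP\big(|\phi^2-\E\phi^2|>CN(\sqrt{Tx}+x)\big)\le2e^{-x},\qquad x\ge1.\]
Take a union bound over a $\frac14$-net of the sphere with at most $9^N$ points. Deleting the diagonal of a matrix at most doubles its norm, so we obtain $\E\|\hat r-r\|^2\le CN^3/T$, as claimed.

\subsection{Analysis of the spectral estimator}
Fix $\sigma$ and assume $\tau S>1$. By \eqref{szego} we have $s_N\to\tau S$, so that $-C\le w_a\le\frac12$. Let $W:=\diag(w_a)$, and let $J^\perp$ be the compression of $J$ to $\{\one,v\}^\perp$. We have $\lambda_{\max}(J)\le\lambda_{\max}(J^\perp)+C\|J\|\,|\langle\hat v,v\rangle|$. It therefore suffices to show that, with probability tending to one,
\begin{equation}\label{gap}
\|J\|\le C,\qquad\lambda_{\max}(J)\ge\lambda_{\max}(J^\perp)+c.
\end{equation}

\medskip\noindent{\it Step 1: reduction to Gaussian data.}
We use the spectrum universality theorem of Brailovskaya and van Handel \cite[\S2.2.1]{BvH}. Let $\mathsf H$ be a symmetric $d\times d$ matrix such that $\mathsf H-\E\mathsf H$ is a sum of independent centered symmetric matrices of norm at most $\mathsf r$. Put $\mathsf s^2:=\|\E(\mathsf H-\E\mathsf H)^2\|$ and $\mathsf s_*^2:=\sup_{|x|=|y|=1}{\rm Var}\langle x,\mathsf Hy\rangle$. Then, with probability at least $1-de^{-t}$, the spectra of $\mathsf H$ and of a Gaussian matrix with the same mean and covariance are within Hausdorff distance $C(\mathsf s_*t^{1/2}+\mathsf r^{1/3}\mathsf s^{2/3}t^{2/3}+\mathsf rt)$.

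Let $M$ have the rows $N^{-1/2}U(u)^\top|W|^{1/2}$, where $u$ runs through an orthonormal basis of $\one^\perp$. Then $J=M\mathsf DM^\top$ for a diagonal sign matrix $\mathsf D$. The matrix $M$ is a sum of independent centered edge contributions of norm $O(\sqrt D/N)$. By \eqref{covU}, the covariance matrix of its entries has norm $O(1/N)$. The theorem thus applies to
\[\mathsf H_\lambda:=\begin{pmatrix}\lambda&M\\M^\top&\mathsf D\end{pmatrix}=\begin{pmatrix}{\rm Id}&M\mathsf D\\0&{\rm Id}\end{pmatrix}\begin{pmatrix}\lambda-J&0\\0&\mathsf D\end{pmatrix}\begin{pmatrix}{\rm Id}&0\\\mathsf DM^\top&{\rm Id}\end{pmatrix}\]
with $\mathsf r,\mathsf s_*=O(N^{-1/2})$ and $\mathsf s=O(1)$, and gives a distance $o(1)$. It follows first that $\|M\|\le C$ with high probability, as this holds in the Gaussian case. For bounded $\lambda$, the factorization then shows that the smallest singular values of $\mathsf H_\lambda$ and $\lambda-J$ agree up to constant factors. Letting $\lambda$ run through an arbitrarily fine finite grid, we conclude that the spectra of $J$ and its Gaussian version are at distance $o(1)$ in probability. The same argument applies to $J^\perp$.

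By \eqref{covU}, we may thus assume that $J^\perp=N^{-1}\mathsf GW\mathsf G^\top$ for a standard Gaussian $(N-2)\times D$ matrix $\mathsf G$, and that $U(v)$ is independent of $\mathsf G$ with independent ${\rm N}(0,1+\mu_a)$ entries.

\medskip\noindent{\it Step 2: the edge of the bulk.}
For $0<m\le\frac32$, put
\[\zeta(m):=\frac1m+\frac1N\sum_a\frac{w_a}{1-mw_a},\qquad\text{so that}\qquad m^2\zeta'(m)=-1+\frac1N\sum_a\Big(\frac{mw_a}{1-mw_a}\Big)^2.\]
The last expression is increasing and uniformly Lipschitz in $m$. As $w_a/(1-w_a)=\mu_a/s_N$, it equals $-1+1/s_N$ at $m=1$. Hence there are constants $1<m_1<m_2\le\frac32$ such that $\zeta'\le-c$ on $(0,m_2]$.

Let $\mathcal S$ be a closed set of pairs $(u,y)$ with $|u|=1$, and let $\xi\in{\mathbb R}^D$ and $\xi'\in{\mathbb R}^{N-2}$ be independent standard Gaussian vectors. Gordon's min--max inequality \cite{Gor}, applied to $\min_{\mathcal S}\max_{|x|=1}\langle x,\mathsf G^\top u-y\rangle$, gives
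\[\PP(\mathsf G^\top u=y\text{ for some }(u,y)\in\mathcal S)\le2\,\PP(|y-\xi|\le|\xi'|\text{ for some }(u,y)\in\mathcal S).\]
If $|y-\xi|\le|\xi'|$, then maximizing over each $y_a$ shows that
\[y^\top Wy\le y^\top Wy+\frac{|\xi'|^2-|y-\xi|^2}{m_2}\le\frac{|\xi'|^2}{m_2}+\sum_a\frac{w_a\xi_a^2}{1-m_2w_a}.\]
The right-hand side concentrates at $N\zeta(m_2)$. Take $\mathcal S=\{y^\top Wy\ge N(\zeta(m_2)+\eps)\}$. For each $\eps>0$ we obtain, outside an event of exponentially small probability,
\begin{equation}\label{edge}
\lambda_{\max}(J^\perp)\le\zeta(m_2)+\eps.
\end{equation}
The same holds for each matrix $J_a^\perp$ obtained by omitting one column $g_a$ of $\mathsf G$.

\medskip\noindent{\it Step 3: the outlier.}
For $\lambda\in[\zeta(m_1),\zeta(m_1)+2]$, let
\[\mathsf Q:=(\lambda-J^\perp)^{-1},\qquad\hat m:=N^{-1}\tr\mathsf Q,\qquad\hat m_a:=N^{-1}g_a^\top(\lambda-J_a^\perp)^{-1}g_a.\]
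All these resolvents are bounded, by \eqref{edge}. Concentration of Gaussian quadratic forms gives $\max_a|\hat m_a-\hat m|\to0$ in probability, uniformly in $\lambda$. By the Sherman--Morrison formula, $N^{-1}g_a^\top\mathsf Qg_a=\hat m_a/(1-w_a\hat m_a)$. Taking the trace of $\mathsf Q(\lambda-J^\perp)={\rm Id}$ therefore gives
\[\lambda\hat m-\frac1N\sum_a\frac{w_a\hat m_a}{1-w_a\hat m_a}=1-\frac2N.\]
Thus $\lambda=\zeta(\hat m)+o(1)$ as long as $\hat m\le m_2$. At the right end of the interval $\hat m\le\frac12$. Since $\hat m$ is continuous in $\lambda$ and $\lambda\ge\zeta(m_2)+c$, it never reaches $m_2$. Hence $\hat m\to m_1$ at $\lambda=\zeta(m_1)$.

At this $\lambda$, the Schur complement of $J^\perp-\lambda$ in $J-\lambda$ is
\[\frac1N\,U(v)^\top\big(W+N^{-1}W\mathsf G^\top\mathsf Q\mathsf GW\big)U(v)-\zeta(m_1).\]
The middle matrix has bounded norm, is independent of $U(v)$, and has the diagonal entries $w_a/(1-w_a\hat m_a)$. Up to $o(1)$ in probability, the Schur complement thus equals
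\[\frac1N\sum_a\frac{(1+\mu_a)w_a}{1-m_1w_a}-\zeta(m_1)=\frac{\phi(m_1)-1}{m_1},\qquad\phi(m):=\frac1N\sum_a\frac{m\mu_aw_a}{1-mw_a}.\]
Since $\phi(1)=1$ and $\phi'\ge c$, it is positive. Therefore $\lambda_{\max}(J)>\zeta(m_1)$. Together with \eqref{edge}, this proves \eqref{gap} and Theorem~\ref{T2}(i).

\section{Entropy of the observation process}\label{S4}

\subsection{Short windows}
Fix $K,\delta'>0$. We call a model {\it admissible} if it has the following three properties.
\begin{itemize}
\item[$\circ$] The horizon satisfies $2\le T\le K\log N$.
\item[$\circ$] The edges are independent, possibly inhomogeneous, Markov chains with transition probabilities at least $\delta'$.
\item[$\circ$] The edges whose two initial probabilities are at least $\delta'$ form a graph $\mathcal F$ in which any two vertices have at least $\delta'N$ common neighbors.
\end{itemize}
All estimates below are uniform over admissible models, and $\tO$ hides powers of $\log N$.

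We first show that, for all $u\in{\mathbb R}^N$,
\begin{equation}\label{parity}
\min_{\omega\in\{0,\pi\}}\sum_i\|u_i-\omega\|_\circ^2\le\frac CN\,Q,\qquad Q:=\sum_{ij\in\mathcal F}\|u_i+u_j\|_\circ^2.
\end{equation}
Square the inequality $\|u_i-u_j\|_\circ\le\|u_i+u_l\|_\circ+\|u_j+u_l\|_\circ$ and average over the common neighbors $l$. This gives $\sum_{i,j}\|u_i-u_j\|_\circ^2\le CQ$. In the same way, $\|2u_j\|_\circ\le\|u_j+u_l\|_\circ+\|u_j-u_l\|_\circ$ gives $N\sum_j\|2u_j\|_\circ^2\le CQ$. So some $j$ satisfies $\sum_i\|u_i-u_j\|_\circ^2+N\|2u_j\|_\circ^2\le CQ/N$, and \eqref{parity} follows by taking $\omega$ nearest to $u_j$.

Applied to small $u$, and combined with Lemma~\ref{Lchain}, \eqref{parity} gives the first part of
\begin{equation}\label{Sig}
cN\preceq\Sigma\preceq CN,\qquad\big\|(\Sigma^{-1})_{ij}-1_{\{i=j\}}\Sigma_{ii}^{-1}\big\|\le CN^{-2}.
\end{equation}
For the second part, write $\Sigma=\Delta+E$ with $\Delta$ its block diagonal. Each block row of $E$ has norm $O(\sqrt N)$, and $\Sigma^{-1}=\Delta^{-1}-\Delta^{-1}E\Delta^{-1}+\Delta^{-1}E\Sigma^{-1}E\Delta^{-1}$. The constants in \eqref{Sig} do not depend on $K$. It follows that the absolute row sums of $V:=N\Sigma^{-1}$ are $\tO(1)$.

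Let $\kappa_n$ be the $n$-th cumulant tensor of $\X$, and let $\kappa_n[z^l]$ be its contraction with $l$ copies of $z$. By Lemma~\ref{Lchain}(i),
\begin{equation}\label{rows}
\max_{\alpha_1}\sum_{\alpha_2,\dots,\alpha_n}|\kappa_n(\alpha_1,\dots,\alpha_n)|\le C_nN.
\end{equation}
In terms of the cumulants $\tilde\kappa$ of $\Sigma^{-1/2}\X$, define
\[\mathsf a:=\sum_{\alpha,\beta,\gamma}\tilde\kappa_{\alpha\beta\gamma}^2,\qquad\mathsf b:=\sum_\gamma\Big(\sum_\alpha\tilde\kappa_{\alpha\alpha\gamma}\Big)^2,\qquad\mathsf c:=\sum_{\alpha,\beta}\tilde\kappa_{\alpha\alpha\beta\beta}.\]
These are contractions of $\kappa_3$ and $\kappa_4$ with $\Sigma^{-1}$. By \eqref{rows} and $\|\Sigma^{-1}\|\le C/N$, we have $\|\kappa_3\|_{\rm F}^2\le CN^3D$, the vector obtained by contracting two indices of $\kappa_3$ with $\Sigma^{-1}$ has bounded entries, and the entries of $\kappa_4$ have absolute sum $O(N^2D)$. Hence
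\begin{equation}\label{abc}
\mathsf a+\mathsf b+|\mathsf c|\le CD=O(\log N).
\end{equation}

\begin{lemma}\label{Lcentral}
Consider an admissible model in which $m:=\E\X$ is an integer array with even column sums. Then
\[\PP(\X=m)=2^D\det(2\pi\Sigma)^{-1/2}\exp\Big(\frac{\mathsf c}8-\frac{\mathsf a}{12}-\frac{\mathsf b}8+o(1)\Big).\]
\end{lemma}

\begin{proof}
Let $\varphi_{ij}$ be the characteristic function of $Y_{ij}-\E Y_{ij}$. Then
\[\PP(\X=m)=(2\pi)^{-ND}\int_{[-\pi,\pi]^{ND}}\prod_{i<j}\varphi_{ij}(u_i+u_j)\,{\rm d}u.\]
The integrand is periodic, and is unchanged when $\pi$ is added to a whole column of $u$. It thus has $2^D$ equivalent peaks. Put $g:=\sqrt Nu$ and $\mathcal B:=\{\max_i|g_i|\le\log^2N\}$.

\medskip\noindent{\it Step 1: the integral over $\mathcal B$.}
Let $\chi$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Define
\[F(g):=\sum_{i<j}\chi\Big(\frac{|g_i+g_j|}{\log^2N}\Big)\Big(\log\varphi_{ij}(u_i+u_j)+\tfrac12(u_i+u_j)^\top\Gamma_{ij}(u_i+u_j)\Big).\]
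On $\mathcal B$ the integrand equals $\exp(-\frac12u^\top\Sigma u+F)$. Each summand of $F$, and each of its derivatives of fixed order in $g$, is $\tO(N^{-3/2})$ everywhere.

Now let $g\sim{\rm N}(0,V)$, so that $\PP(\mathcal B^{\rm c})\le e^{-c\log^4N}$. By Taylor's theorem,
\[F=-\tfrac{\rm i}6\kappa_3[u^3]+\tfrac1{24}\kappa_4[u^4]+\tO(N^{-1/2})\quad\text{in }L^2.\]
The quartic term has variance $\tO(1/N)$, by \eqref{rows} and the Gaussian Poincar\'e inequality. Wick's formula then gives
\begin{equation}\label{moments}
\E F=\frac{\mathsf c}8+o(1),\qquad\E(F-\E F)^2=-\frac{6\mathsf a+9\mathsf b}{36}+o(1).
\end{equation}

The quantity $\psi(t):=\E e^{tF}$ may be polynomially small, so we need an expansion of high order. We iterate the Gaussian covariance identity, as in \cite{NP}. For a function $\phi$ with bounded derivatives, and an independent copy $g'$ of $g$, let
\[\mathcal D\phi(g):=\sum_\alpha(V\nabla F)_\alpha(g)\int_0^1\E_{g'}\,\partial_\alpha\phi\big(sg+\sqrt{1-s^2}\,g'\big)\,{\rm d}s.\]
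The identity says that $\E[\phi e^{tF}]=\psi(t)\,\E\phi+t\,\E[e^{tF}\mathcal D\phi]$, and that $\E\mathcal DF=\E(F-\E F)^2$. Write $|\phi|_l$ for the sum of the suprema of the moduli of all partial derivatives of order $l$. For fixed $l$ we have $|F|_l=\tO(N^{1/2})$ and $|(V\nabla F)_\alpha|_l=\tO(N^{-1/2})$. By the Leibniz rule,
\[|\mathcal D\phi|_l\le\tO(N^{-1/2})\max_{1\le l'\le l+1}|\phi|_{l'},\qquad\text{and so}\qquad\sup|\mathcal D^nF|=\tO(N^{(1-n)/2}).\]
Applying the identity $n$ times to $\psi'(t)=\E[Fe^{tF}]$, we find for fixed $n\ge2$ and $0\le t\le2$ that
\[\psi'(t)=\big(\E F+t\,\E(F-\E F)^2+\tO(N^{-1/2})\big)\psi(t)+\tO(N^{(1-n)/2})\,\E e^{t\,{\rm Re}F}.\]
The same equation holds with ${\rm Re}\,F$ in place of $F$. With $n=2$, \eqref{abc} and \eqref{moments}, it shows that
\begin{equation}\label{ReF}
\E e^{t\,{\rm Re}F}\le N^C,\qquad0\le t\le2.
\end{equation}
The integrating factor of the equation for $\psi$ has modulus between $N^{-C}$ and $N^C$, with $C$ independent of $n$. Choosing $n$ large, we obtain $\psi(1)=\exp(\mathsf c/8-\mathsf a/12-\mathsf b/8+o(1))$. By \eqref{ReF} and the Cauchy--Schwarz inequality, restricting the expectation to $\mathcal B$ has a negligible effect. The $2^D$ copies of $\mathcal B$ thus yield the stated expression.

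\medskip\noindent{\it Step 2: the rest of the integral.}
By Lemma~\ref{Lchain}(ii) and \eqref{parity}, the integrand has modulus at most $e^{-cNx^2}$, where $x$ is the distance on the torus to the nearest peak. The main term is at least $e^{-CN\log^2N}$, so we may discard the region $x^2>\log^3N$. What remains consists of $2^D$ disjoint equivalent balls, and we consider the one around $0$. There, at most $4N/\log N$ vertices have $|g_j|>\frac12\log^2N$.

Suppose that $B:=\{i:|g_i|>\log^2N\}$ is a given nonempty set. Each $i\in B$ has at least $\delta'N/2$ neighbors $j$ in $\mathcal F$ with $|g_j|\le\frac12\log^2N$. Together these edges contribute a factor of at most $e^{-c|B|\log^4N}$. The model induced on the complement of $B$ is admissible, with adjusted constants; let $\Sigma'$ be its covariance matrix. By \eqref{ReF}, the modulus of its integrand integrates to at most $N^C\det(\Sigma'/2\pi)^{-1/2}$ over its own box.

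The principal submatrix of $\Sigma$ indexed by the complement of $B$ is at most $(1+C|B|/N)\Sigma'$. By Fischer's inequality, $\det\Sigma\le(CN)^{D|B|}\det\Sigma'$. Relative to the main term, the contribution of all nonempty $B$ is therefore at most
\[N^C\sum_{n\ge1}N^n(CN)^{Dn}e^{-cn\log^4N}=o(1).\qedhere\]
\end{proof}

\subsection{An entropy formula}
Write $P$ for the law of $\X$, and $\gamma$ for the Gaussian density with the same mean and covariance.

\begin{proposition}\label{Pent}
{\rm(i)} In an admissible model,
\[H(\X)=\tfrac12\log\det(2\pi e\Sigma)-D\log2-\mathsf a/12+o(1).\]
{\rm(ii)} Let $T\le K\log N$. If $P$ and $P'$ come from two stationary models with parameters in $\Theta$, and each row $X_i$ has the same law in both, then $\KL(P'\|P)=\KL(\gamma'\|\gamma)+o(1)$.
\end{proposition}

\begin{proof}
Let $m:=\E\X$, and let $x$ be a point of the support with $\|x-m\|_\infty\le\sqrt N\log N$. Put
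\[z:=\Sigma^{-1}(x-m),\qquad\eta:=-\tfrac12\Sigma^{-1}\kappa_3[z^2],\qquad\Lambda(\lambda):=\log\E e^{\langle\lambda,\X-m\rangle}.\]
In the maximum norm, $z=\tO(N^{-1/2})$ and $\eta=\tO(N^{-1})$. If $\|\lambda\|_\infty=\tO(N^{-1/2})$, then tilting by $e^{\langle\lambda,\X\rangle}$ preserves independence and the Markov property, and changes the probability of each edge path by a factor $1+o(1)$. The tilted model $P_\lambda$ is thus admissible, and obeys \eqref{rows}. It follows that $\lambda\mapsto z-\Sigma^{-1}(\nabla\Lambda(\lambda)-\Sigma\lambda)$ is a contraction of the set $\|\lambda-z\|_\infty\le N^{-1/2}$. Its fixed point satisfies $\lambda=z+\eta+\tO(N^{-3/2})$, and $P_\lambda$ has mean $x$.

We have $-\log P(x)=\langle\lambda,x-m\rangle-\Lambda(\lambda)-\log P_\lambda(x)$, and Lemma~\ref{Lcentral} evaluates the last term. By Taylor's theorem and \eqref{rows},
\begin{align*}
\langle\lambda,x-m\rangle-\Lambda(\lambda)&=\tfrac12z^\top\Sigma z+\Pi_1+\tO(N^{-1/2}),\\
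\Sigma_\lambda&=\Sigma+\kappa_3[z+\eta]+\tfrac12\kappa_4[z^2]+\tO(N^{-1/2})\quad\text{in operator norm},\\
\tfrac12\log\det\Sigma_\lambda&=\tfrac12\log\det\Sigma+\Pi_2+\tO(N^{-1/2}),
\end{align*}
where
\begin{align*}
\Pi_1&:=-\tfrac16\kappa_3[z^3]-\tfrac1{24}\kappa_4[z^4]+\tfrac12\eta^\top\Sigma\eta,\\
\Pi_2&:=\tfrac12\tr\big(\Sigma^{-1}(\kappa_3[z+\eta]+\tfrac12\kappa_4[z^2])\big)-\tfrac14\tr\big((\Sigma^{-1}\kappa_3[z])^2\big).
\end{align*}
The tilt changes $\kappa_3$ and $\kappa_4$ by $\tO(N^{1/2})$ in the norm of \eqref{rows}, and $\Sigma^{-1}$ by $\tO(N^{-3/2})$ in operator norm. By the estimates leading to \eqref{abc}, it changes $\mathsf a,\mathsf b,\mathsf c$ by $o(1)$. Thus
\begin{equation}\label{point}
-\log P(x)=-\log\gamma(x)-D\log2+\Pi_1+\Pi_2-\frac{\mathsf c}8+\frac{\mathsf a}{12}+\frac{\mathsf b}8+o(1).
\end{equation}
By Hoeffding's inequality, the other points of the support have total probability at most $e^{-c\log^2N}$. All explicit terms in \eqref{point} are polynomially bounded there, so we may take expectations.

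Regard $\Pi_1+\Pi_2$ as a polynomial in $y:=(x-m)/\sqrt N$. The absolute values of its coefficients sum to $\tO(N^{1/2})$, and those of its quartic part to $\tO(1)$. The fourth cumulants of $y$ are $O(1/N)$, so Wick's formula evaluates the quartic part up to $o(1)$. This gives
\[\E\Pi_1=-\frac{\mathsf a}6-\frac{\mathsf c}8+\frac{2\mathsf a+\mathsf b}8+o(1),\qquad\E\Pi_2=\frac{\mathsf c-\mathsf b-\mathsf a}4.\]
Substitution in \eqref{point} proves (i).

In (ii), the two laws have the same support and the same mean. The cumulants of $y$ within one row are bounded and agree, and those that involve several rows are $O(1/N)$. So the moments of $y$ of order at most four agree up to $O(1/N)$, and the two expectations of $\Pi_1+\Pi_2$ agree up to $o(1)$. Integrating \eqref{point} against $P'$ and subtracting the entropy of $P'$ gives
\[\KL(P'\|P)=\KL(\gamma'\|\gamma)+(\mathsf a'-\mathsf a)/12+o(1).\]
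The entries of $\kappa_3$ that involve more than one row have Frobenius norm $\tO(N)$. Removing them changes $\mathsf a^{1/2}$ by $\tO(N^{-1/2})$. The second part of \eqref{Sig} then yields
\[\mathsf a=\sum_i\big\|\kappa_3(\Sigma_{ii}^{-1/2}X_i)\big\|_{\rm F}^2+o(1).\]
This sum depends only on the laws of the rows, so $\mathsf a'-\mathsf a=o(1)$.
\end{proof}

\subsection{From short windows to long series}
Adjacent windows are strongly dependent. We use the classical device of conditioning on the hidden state in the past \cite{Bir}, and control its cost with Proposition~\ref{Pent}.

\begin{proposition}\label{Plong}
There is $L=\lceil C\log N\rceil$, with $C$ depending only on $\delta$, such that the following holds. For every fixed integer $n\ge1$, every finitely supported prior on $\theta$, and every $T$,
\[I(\theta;\X_T)\le\Big(1+\frac T{nL}\Big)\Big(I(\theta;\X_{(n+1)L})+O(\sqrt L)\Big).\]
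\end{proposition}

\begin{proof}
Put $\ell:=(n+1)L$. Reveal $\X_\ell$, and then the later observations in blocks of $nL$ steps. After a time shift, each block adds the information $I(\theta;\X_\ell\,|\,\X_L,{\mathscr P})$, where ${\mathscr P}$ consists of the observed $k(t)$ and $h(t)$ with $t\le0$. Let $Z:=(G_0,G_0\cap G_1)$. Since $Z$ determines $h(0)$, the past ${\mathscr P}$ is independent of $\X_\ell$ given $(\theta,Z)$. Therefore
\[I(\theta;\X_\ell\,|\,\X_L,{\mathscr P})\le I(\theta,Z;\X_\ell\,|\,\X_L)\le I(\theta;\X_\ell)+I(Z;\X_\ell\,|\,\X_L,\theta).\]
It remains to bound the last term by $O(\sqrt L)$. It is the mean of
\begin{equation}\label{four}
\big(H(\X_\ell)-H(\X_L)\big)-\big(H^Z(\X_\ell)-H^Z(\X_L)\big),
\end{equation}
where $\theta$ is fixed and the superscript refers to the law given the value of $Z$.

Conditioning on $Z$ changes only the initial laws of the edges. Those absent from $G_0$ have initial probabilities at least $\delta$. By Hoeffding's inequality the conditional model is therefore admissible, with $\delta'=\delta^2/2$, outside an event of probability $e^{-cN}$. That event contributes $o(1)$. On its complement we apply Proposition~\ref{Pent}(i) to the four entropies in \eqref{four}. The terms with $\log2$ cancel.

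Consider the determinants. Let $\Sigma$ and $\Sigma^Z$ belong to $\X_\ell$, and let $\mathcal E$ multiply the coordinate $(i,a)$ by $e^{\eps a}$. For small $\eps$, Lemma~\ref{Lchain}(i) gives
\[\|\mathcal E\Sigma\mathcal E^{-1}-\Sigma\|\le C\eps N,\qquad\|\mathcal E(\Sigma^Z-\Sigma)\|\le CN.\]
Fix $\eps=\eps(\delta)$ so small that $\|\mathcal E\Sigma^{-1}\mathcal E^{-1}\|\le C/N$. Then
\[\big\|\mathcal E\big(\Sigma^{-1}-(\Sigma^Z)^{-1}\big)\big\|=\big\|\mathcal E\Sigma^{-1}\mathcal E^{-1}\cdot\mathcal E(\Sigma^Z-\Sigma)\cdot(\Sigma^Z)^{-1}\big\|\le C/N.\]
Take $L:=\lceil\eps^{-1}\log N\rceil$. The principal submatrices of the two inverses on the coordinates $a\ge2L$ then differ by $O(N^{-3})$ in norm. Their eigenvalues are of order $1/N$, so their log-determinants differ by $O(D/N)$. By the Schur complement formula, these log-determinants equal $\log\det\Cov\X_L-\log\det\Cov\X_\ell$ in the respective models. The determinants thus contribute $o(1)$ to \eqref{four}.

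Finally consider $\mathsf a=\langle\kappa_3,(\Sigma^{-1})^{\otimes3}\kappa_3\rangle$, for either window. By Lemma~\ref{Lchain}(i) and \eqref{Sig},
\[\|\kappa_3^Z-\kappa_3\|_{\rm F}\le CN^{3/2},\qquad\|(\Sigma^Z)^{-1}-\Sigma^{-1}\|_{\rm F}\le CN^{-1/2}.\]
By \eqref{rows}, both $\kappa_3$ and $\kappa_3^Z$ have Frobenius norm $O(N^{3/2}\sqrt D)$, and operator norm $O(N)$ as $ND\times(ND)^2$ matrices. Replacing the five factors of $\mathsf a$ one at a time gives $|\mathsf a^Z-\mathsf a|\le C\sqrt D=O(\sqrt L)$.
\end{proof}

\section{Impossibility results}\label{S5}

We use twice the following consequence of data processing. For any partition into cells $B_1,\dots,B_n$,
\begin{equation}\label{DP}
\KL(\PP\|\QQ)\ge\sum_l\PP(B_l)\log\frac1{\QQ(B_l)}-\log n.
\end{equation}

\subsection{Quadratic forms}
Quadratic forms in $U(v)$ obey the Gaussian Chernoff bound to leading order.

\begin{lemma}\label{Lquad}
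Let $n\to\infty$ with $n\le CN$. Let $U\in{\mathbb R}^n$ be a sum of at most $N^2$ independent centered vectors $U_e$ satisfying $\E e^{\langle y,U_e\rangle}\le e^{C|y|^2/N^2}$ for all $y$, and suppose that $\Xi:=\Cov U\succeq c$. Let $B$ be symmetric with $\|B\|\le C$.
\begin{itemize}
\item[(i)] If $\Xi^{-1}-B\succeq c$ and $x\le Cn$, then $\PP(\frac12U^\top BU\ge x)\le e^{-x+o(n)}\det({\rm Id}-\Xi B)^{-1/2}$.
\item[(ii)] For each $\eps>0$, the probability that $|U^\top BU-\tr\Xi B|>\eps n$ is exponentially small in $n$.
\end{itemize}
\end{lemma}

\begin{proof}
After a linear change of variables, $\Xi={\rm Id}$ and $B$ is diagonal with entries in $[-C,1-c]$. The bound in (i) is at least $e^{-Cn}$ and $U$ is sub-Gaussian. We may therefore restrict to $|U|^2\le K_1n$ for a large constant $K_1$.

Let $g$ and $g'$ be independent centered Gaussian vectors whose covariances are the positive and negative parts of $B$. Then $g\perp g'$ and $e^{U^\top BU/2}=\E_{g,g'}e^{\langle g+{\rm i}g',U\rangle}$. On $|U|^2\le K_1n$, the restriction $|g|^2\le K_2n$ loses at most a factor $2$ if $K_2$ is large. Hence
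\[\E\big[e^{U^\top BU/2};|U|^2\le K_1n\big]\le2\,\E_{g,g'}\Big[\big|\E_Ue^{\langle g+{\rm i}g',U\rangle}\big|;|g|^2\le K_2n\Big].\]
The inner modulus is at most $e^{CK_2n}$, so the region $|g'|^2>K_3n$ is negligible for large $K_3$. Elsewhere, expanding each factor to second order gives
\[\big|\E_Ue^{\langle g+{\rm i}g',U\rangle}\big|\le\exp\big(\tfrac12|g|^2-\tfrac12|g'|^2+CN^2(\sqrt n/N)^3\big).\]
The last term is $o(n)$, and $\E e^{(|g|^2-|g'|^2)/2}=\det({\rm Id}-B)^{-1/2}$. Markov's inequality proves (i). For (ii), apply (i) to $\pm tB$ with $t$ small.
\end{proof}

By Lemma~\ref{Lchain}(iii), this applies, given $\sigma$, to $U(\sigma'/\sqrt N)$ for any balanced sign vector $\sigma'$. It also applies to a pair of such vectors, provided that their covariance matrix is uniformly nondegenerate.

\subsection{Information about the communities}
Let $P_\sigma$ be the law of $\X$ given $\sigma$, and $\gamma_\sigma$ the matching Gaussian density. Define $\gamma_0$ by omitting the last term of \eqref{spike}. Then
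\[\mathcal L_\sigma:=\log\frac{\gamma_\sigma}{\gamma_0}=\frac12\sum_a\Big(\frac{\mu_a}{1+\mu_a}U_a(v)^2-\log(1+\mu_a)\Big).\]
Its mean under $P_\sigma$ is
\[\mathcal K:=\frac12\sum_a\big(\mu_a-\log(1+\mu_a)\big).\]
By \eqref{szego}, $\mathcal K/T$ converges to a constant $\mathsf k$.

First let $T$ be of order $\log N$. Fix a balanced vector $\sigma_0$, and let $\bar P$ be the unconditional law of $\X$. Then
\[I(\sigma;\X)=\E\KL(P_\sigma\|P_{\sigma_0})-\KL(\bar P\|P_{\sigma_0}).\]
Put $\rho:=\langle\sigma,\sigma_0\rangle/N$, so that $\E\rho^2=O(1/N)$. By \eqref{covU}, the mean of $-\mathcal L_{\sigma_0}$ under either $P_\sigma$ or $\gamma_\sigma$ is $\mathcal K'+O(\rho^2D)$, where $\mathcal K':=\frac12\sum_a(\log(1+\mu_a)-\mu_a/(1+\mu_a))$. Proposition~\ref{Pent}(ii) thus gives
\[\E\KL(P_\sigma\|P_{\sigma_0})=\mathcal K+\mathcal K'+o(1).\]
By Lemma~\ref{Lquad}, the event $\{-\mathcal L_{\sigma_0}\ge\mathcal K'-\eps D\}$ has $\bar P$-probability tending to one, and $P_{\sigma_0}$-probability at most $e^{-\mathcal K'+\eps D+o(D)}$. By \eqref{DP}, $\KL(\bar P\|P_{\sigma_0})\ge\mathcal K'-o(D)$. Hence $I(\sigma;\X_T)\le(\mathsf k+o(1))T$ for such windows.

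Insert this bound in Proposition~\ref{Plong}, and let first $N\to\infty$ and then $n\to\infty$. We conclude that, when $T/N\to\tau\in(0,\infty)$,
\begin{equation}\label{info}
I(\sigma;\X_T)\le\mathcal K+o(N).
\end{equation}

\subsection{Proof of Theorem~\ref{T2}(ii) and (iii)}\label{SSoverlap}
We compare two laws of a triple $(\sigma,\X,\sigma')$. Under $\PP$, the vector $\sigma'$ is a fresh sample from the posterior given $\X$. Under $\QQ$, it is uniform and independent of $(\sigma,\X)$. With $\varrho:=\langle\sigma,\sigma'\rangle/N$, we have
\[\KL(\PP\|\QQ)=I(\sigma;\X),\qquad\E_\PP\,\varrho^2={\mathsf O}_N.\]
The standard bounds on binomial coefficients give $\QQ(\varrho=\rho)\le(N+1)e^{-N\mathsf e(\rho)}$, where
\[\mathsf e(\rho):=\frac{1+\rho}2\log(1+\rho)+\frac{1-\rho}2\log(1-\rho)=\sum_{l\ge1}\frac{\rho^{2l}}{2l(2l-1)}.\]
Condition \eqref{cond} implies $\Gamma_-\preceq(2+\sqrt3)\Gamma_+$, and hence $\mu_a\ge-1/\sqrt3-O(1/N)$.

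Fix $\rho$ with $|\rho|\le0.99$. If $\mu_a<0$, put $x_a:=\mu_a$. Otherwise let $x_a\in[0,\mu_a]$ solve $(1+\mu_a-x)^2=1+x^2\rho^2$. With $U:=U(\sigma/\sqrt N)$ and $U':=U(\sigma'/\sqrt N)$, define
\[\Phi_\rho:=\frac12\sum_a\frac{(x_a-\mu_a)U_a^2+x_a(U_a')^2}{1+\mu_a},\qquad B_\rho:=\Big\{\varrho=\rho,\ \Phi_\rho\ge\sum_a\big(x_a-\tfrac12\mu_a\big)-\eps N\Big\}.\]
For $|\rho|>0.99$, put $B_\rho:=\{\varrho=\rho\}$. Under $\PP$, the pairs $(\sigma,\X)$ and $(\sigma',\X)$ have the same law. Apply Lemma~\ref{Lquad}(ii) separately to the two quadratic forms in $\Phi_\rho$, and take a union bound over the at most $N$ values of $\rho$. This shows that $\PP(\bigcup_\rho B_\rho)\to1$.

Next work under $\QQ$, given $\sigma$ and $\sigma'$ with overlap $\rho$, where $|\rho|\le0.99$. By \eqref{covU}, the pairs $(U_a,U_a')$ are uncorrelated for different $a$. Their covariance matrices $\Xi_a$, and the blocks $B_a$ of the form $2\Phi_\rho$, satisfy
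\[\Xi_a^{-1}-B_a=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}^{-1}-\frac{x_a}{1+\mu_a}\,{\rm Id},\qquad\det({\rm Id}-\Xi_aB_a)=\frac{(1+\mu_a-x_a)^2-x_a^2\rho^2}{1+\mu_a}.\]
The first matrix is uniformly positive definite, since $1+\mu_a-x_a\ge1$ and $|x_a\rho|\le0.99$. By Lemma~\ref{Lquad}(i), the conditional probability of $B_\rho$ is at most $\exp(-\mathcal K+\sum_ad_a+\eps N+o(N))$, where
\[d_a:=\mu_a-x_a-\tfrac12\log\big((1+\mu_a-x_a)^2-x_a^2\rho^2\big).\]
If $\mu_a\ge0$, then $d_a=(1+x_a^2\rho^2)^{1/2}-1\le\frac12\mu_a^2\rho^2\le\mu_a^2\,\mathsf e(\rho)$. If $\mu_a<0$, then, because $3^{l-1}\ge2l-1$,
\[d_a=\sum_{l\ge1}\frac{(\mu_a\rho)^{2l}}{2l}\le\mu_a^2\,\mathsf e(\rho)+O(1/N).\]
Now $\sum_a\mu_a^2=(\tau S+o(1))N$ with $\tau S<1$. It follows that
\begin{equation}\label{cell}
\QQ(B_\rho)\le\exp\big(-\mathcal K-c\rho^2N+\eps N+o(N)\big).
\end{equation}
This bound also holds for $|\rho|>0.99$. There $\mathsf e(\rho)>0.6$, whereas $\mathcal K\le N/2$ because $\mu-\log(1+\mu)\le\mu^2$ for $\mu\ge-0.6$.

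By \eqref{DP} and \eqref{cell},
\[I(\sigma;\X)\ge\mathcal K+cN\,{\mathsf O}_N-\eps N-o(N).\]
As $\eps$ is arbitrary, comparison with \eqref{info} gives ${\mathsf O}_N\to0$. Together with \eqref{CS}, this proves (ii).

In (iii), both eigenvalues of $\Psi(\omega)$ lie in $(-1,-19/21]$, where $\frac12(\mu-\log(1+\mu))>0.72>\mu^2\log2$. Thus $\mathsf k>S\log2$, and we can choose $\tau<1/S$ with $\tau\mathsf k>\log2$. Estimate $\sigma$ by the balanced vector $\sigma'$ that maximizes $\mathcal L_{\sigma'}$. By Lemma~\ref{Lquad}(ii), $\mathcal L_\sigma\ge\mathcal K-\eps N$ with high probability. By Lemma~\ref{Lquad}(i), a fixed $\sigma'$ with overlap $|\rho|\le\eps$ reaches this level with probability at most
\[e^{-\mathcal K+\eps N+o(N)}\prod_a(1-\mu_a^2\rho^2)^{-1/2}.\]
This is $o(2^{-N})$ for small $\eps$. The maximizer therefore has absolute overlap above $\eps$ with high probability, and \eqref{CS} proves (iii).

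\subsection{The lower bounds of Theorem~\ref{T1}}
The risks are nonincreasing in $T$, so we may assume $\tau\ge1$. Fix $p_0\in(\delta,\frac12)$. We use two memoryless edge types, with $p_\pm=p_0\pm\eps$ and $q_\pm=p_\pm^2$. Here $\eps^2=c_0/\tau$, and $c_0=c_0(\delta)$ is small. Both $\|f_+-f_-\|$ and $\|\Gamma_+-\Gamma_-\|$ are at most $C\eps$.

(i) Take the prior of \S\ref{SScomm}. For small $c_0$, condition \eqref{cond} holds and $\tau S\le Cc_0<1$. With $\tilde r:=\eps(1-2p_0)$, the matrix $r$ is a known matrix plus $\tilde rNvv^\top$. Let $\hat r$ be any estimator, which we may take to be symmetric. If $\|\hat r-r\|\le\tilde rN/4$, then, after the known matrix is subtracted, the top eigenvector $\check v$ of $\hat r$ satisfies $\langle\check v,v\rangle^2\ge\frac12$. By Theorem~\ref{T2}(ii) this has probability $o(1)$. Hence $\liminf{\mathsf R}_{\rm op}\ge\tilde r^2/16\ge c/\tau$.

(ii) Split the vertices into $N/2$ couples, and give the edge inside each couple the type $+$. The four edges between two couples form two perfect matchings. Let an independent fair bit decide which matching has type $+$ and which has type $-$. There are $b:=\binom{N/2}2$ bits, and the law of each row $X_i$ does not depend on them.

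For any two values of the bits, the covariance matrices have equal diagonal blocks, and $\|\Sigma-\Sigma'\|_{\rm F}^2\le CN^2D\eps^2$. On a window of length $2L$, \eqref{Sig} thus gives $\KL(\gamma'\|\gamma)\le CL\eps^2$. By Proposition~\ref{Pent}(ii), $I(\theta;\X_{2L})\le CL\eps^2+o(1)$. Proposition~\ref{Plong} with $n=1$ yields
\[I(\theta;\X_T)\le C\eps^2T+o(T)\le b/10\]
for small $c_0$ and large $N$. The average conditional entropy of a bit is therefore at least $\log2-\frac1{10}$. By Fano's inequality, every decoder gets on average at least a quarter of the bits wrong. Decode each bit by comparing $\hat p_{ij}$ with $p_0$ on one of its four edges. Each error then costs a squared error of at least $\eps^2$. Hence $\liminf{\mathsf R}_{\rm ent}\ge c/\tau$, which completes the proof.

\section{Illustrations}\label{S6}

The eigenvalues of $\Psi$ are invariant under invertible linear filters. We may therefore compute them from $(s_t,s_ts_{t+1})$, where $s_t:=2A(t)-1$.

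\medskip\noindent{\it Communities that differ only in memory.}
Let $p_\pm=\frac12$ and $q_\pm=\frac14(1\pm\lambda)$. Every snapshot is then an Erd\H{o}s--R\'enyi graph with edge probability $\frac12$. The products $s_ts_{t+1}$ are independent with variance $1-\lambda^2$, and are uncorrelated with the spins. The spins have spectral density $(1-\lambda^2)/(1+\lambda^2\mp2\lambda\cos\omega)$. So $\Psi(\omega)$ has the eigenvalues $0$ and $2\lambda\cos\omega/(1+\lambda^2)$, and
\[S=\frac{2\lambda^2}{(1+\lambda^2)^2}.\]
Condition \eqref{cond} holds for $|\lambda|\le\sqrt3-\sqrt2$. For $\lambda=\frac14$, the communities become visible at $T/N=289/32\approx9.03$.

\medskip\noindent{\it Communities seen through persisting degrees.}
Let the edges be memoryless with $p_\pm=\frac12\pm\eps$. The two types have the same variance, so the covariances of the degrees do not depend on $\sigma$. The contrast comes entirely from the cross-spectrum of $s_t$ and $s_ts_{t+1}$. With $x:=\eps^2(2+2\cos\omega)$, the eigenvalues of $\Psi(\omega)$ are $\pm(x/(x+\frac14-\eps^2))^{1/2}$, and
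\[S=2-2\sqrt{\frac{1-4\eps^2}{1+12\eps^2}}.\]
Condition \eqref{cond} holds for $|\eps|\le\frac16$. For edge probabilities $\frac23$ and $\frac13$, the maximum-entropy reconstruction is asymptotically optimal up to $T/N\approx2.72$, and suboptimal beyond.

\end{document}
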